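# Safety certificates for discrete-time uncertain linear systems: a short proof of the corrected co-design theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit two theorems of Fochesato, Wang, Papachristodoulou and Goulart on the joint design of a quadratic barrier function and a linear feedback by semidefinite programming. The system is linear with additive disturbances, the safe set is polyhedral, and the initial set is an ellipsoid. For disturbances in the unit ball, safety follows from a completed square and the Cauchy–Schwarz inequality. For i.i.d. zero-mean disturbances with finite covariance, we obtain the finite-horizon bound from one scalar recursion, without supermartingales, a stopped system, dynamic programming or a case distinction. Both printed statements need amending, as we show by counterexamples. The probability bound is false for the printed program; we prove it, with unchanged constants, after correcting two constraints. The maximal-volume claim holds among feasible points of the program. It holds among all admissible centered invariant ellipsoids once the decay parameter is zero and the multiplier is optimized.

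*Key words:* Control barrier functions; Stochastic systems; Convex optimization.

## 1 Introduction

A safety certificate is only as reliable as the argument that links it to the trajectories of the system. When the certificate is computed numerically, this argument has two parts. The constraints given to the solver must imply a one-step inequality, and that inequality must imply a guarantee over the whole horizon.

Fochesato, Wang, Papachristodoulou and Goulart [6] treat both parts for discrete-time linear systems with additive disturbances. They compute a quadratic control barrier function (CBF) and a linear feedback from a single convex program. Their main result consists of two theorems: [6, Theorem 3.3] gives infinite-horizon safety under bounded disturbances, and [6, Theorem 3.7] bounds the probability of an exit within a finite horizon. This paper gives short, self-contained proofs of both, in corrected form.

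### 1.1 Related works

For bounded disturbances, the matrix inequality in [6] belongs to the theory of quadratic boundedness [1] and invariant ellipsoids [9]. The encoding of ellipsoid inclusions is textbook material [2]. The proof in [6] uses a congruence transformation, a distinction between states inside and outside the ellipsoid, the S-lemma and a discriminant computation.

For stochastic disturbances, the exit bound is due to Kushner [7, Chapter 3]. Cosner et al. [4] reprove it for CBFs, and [6] follows their route. One builds a family of nonnegative supermartingales, applies Ville's inequality, minimizes a threshold over time, and tunes a free parameter in two regimes.

The simplest proofs of Kushner's bound that we know already avoid martingales. Xue [10, Theorem 1] introduces a switched system whose state freezes after an exit. Chen, Li and Yin [3, Theorem 1] use backward induction on the dynamic programming value function, a viewpoint also taken in [8]. Both arguments must check that their estimate propagates at *unsafe* states as well as at safe ones. That check works for only one sign of the drift offset $\delta$ introduced below, so the other sign requires a change of parameters.

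### 1.2 Contributions and Outline

Our argument tracks the expected value of the barrier over the trajectories that have not yet exited. A trajectory exits precisely when its barrier value becomes negative, so discarding it can only increase this expectation. Exited trajectories contribute nothing afterwards. There is therefore nothing to check at unsafe states, and one recursion covers both signs of $\delta$.

Killing a process at an exit time is a classical device, and the resulting bound is Kushner's. Our contribution is the shorter derivation. The saving is large relative to [4, 6] and more modest relative to [3, 10]. For bounded disturbances we only strip the standard argument down to a Schur complement and Cauchy–Schwarz.

The statements of [6] cannot be proved word for word, for two reasons.

1. Two constraints of the finite-horizon program are weaker than the inequalities used in its proof, and each discrepancy alone makes the theorem false. We replace them by constraints equivalent to those inequalities and prove the stated bounds.
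2. The ellipsoid of the infinite-horizon program is largest among feasible points, which is what the proof in [6] shows. It need not be the largest admissible invariant ellipsoid. We also prove a version for which this stronger claim holds.

Section 2 fixes the setting and Section 3 states the two theorems. Section 4 contains complements that the main proofs do not use. Section 5 gives the counterexamples, and Section 6 concludes.

### 1.3 Notation and Basic Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\delta^+=\max(\delta,0)$ and $\delta^-=\max(-\delta,0)$. For a symmetric matrix $\Omega\succ0$, put $V(x)=x^\top\Omega^{-1}x$. All matrix inequalities are read through the following standard fact.

**Lemma 1.1 (Schur complement).** *For symmetric $P$,*

$$
\begin{bmatrix}P&M^\top\\ M&\Omega\end{bmatrix}\succeq0
\iff V(Mz)\le z^\top Pz\quad\text{for all }z.
$$

Indeed, the quadratic form of the block matrix at $(z,y)$ equals $z^\top Pz-V(Mz)+V(Mz+\Omega y)$. The last term is nonnegative and vanishes at $y=-\Omega^{-1}Mz$.

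## 2 Problem setup

Consider the system

$$
x_{t+1}=Ax_t+Bu_t+Dw_t, \tag{1}
$$

with $x_t\in\mathbb R^n$, unconstrained input $u_t\in\mathbb R^m$, disturbance $w_t\in\mathbb R^d$ and deterministic $x_0$. Each theorem uses one of the following models.

**Assumption 2.1 (Bounded disturbances).** $|w_t|\le1$ for all $t$.

**Assumption 2.2 (Stochastic disturbances).** The $w_t$ are i.i.d., with mean zero and finite covariance $\Sigma$.

The sub-Gaussian hypothesis of [6] will not be needed.

### 2.1 Safety description

Given vectors $a_j$, a symmetric $R\succ0$ and $\sigma\in[0,1]$, the safe and initial sets are

$$
\mathcal S=\{x: a_j^\top x+1\ge0,\ j=1,\dots,q\},\qquad
\mathcal I_\sigma=\{x:1-x^\top Rx\ge\sigma\}.
$$

As in [6], the barrier, its ellipsoid and the controller are parametrized by $\Omega\succ0$ and $Y\in\mathbb R^{m\times n}$:

$$
b(x)=1-V(x),\qquad \mathcal B=\{x:b(x)\ge0\},\qquad u(x)=Y\Omega^{-1}x. \tag{2}
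$$

The closed loop is $x_{t+1}=Fx_t+Dw_t$, where $F=A+BY\Omega^{-1}$.

**Definition 2.3 (Infinite-horizon safety).** The closed loop is *safe* if every trajectory from $\mathcal I_0$ stays in $\mathcal S$ forever.

**Definition 2.4 (Safety in probability).** The closed loop is *$(1-\alpha)$-safe* over the horizon $T$ if $\Pr(x_0,\dots,x_T\in\mathcal B)\ge1-\alpha$ for every $x_0\in\mathcal I_\sigma$.

### 2.2 Problem formulation

We seek convex constraints on $(\Omega,Y)$ that ensure $\mathcal B\subseteq\mathcal S$ together with one of these two properties. Both designs place the ellipsoid between the initial and safe sets by requiring

$$
\begin{bmatrix}R&I\\ I&\Omega\end{bmatrix}\succeq0,\qquad
a_j^\top\Omega a_j\le1,\quad j=1,\dots,q. \tag{3}
$$

## 3 Co-design of CBFs and state feedback controllers

The proofs of this section are in Appendix A.

### 3.1 Design for infinite-horizon safety

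Fix $\beta\in[0,1)$ and $\lambda\in[0,1]$, and consider

$$
\max_{\Omega\succ0,\,Y}\ \log\det\Omega\quad\text{s.t. (3) and}\quad
\begin{bmatrix}
(1-\beta-\lambda)\Omega&0&(A\Omega+BY)^\top\\
0&\lambda I&D^\top\\
A\Omega+BY&D&\Omega
\end{bmatrix}\succeq0. \tag{4}
$$

This is program (8) of [6], after negating the matrix and changing the sign of its last block row and column.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $(\Omega,Y)$ be feasible for (4). Then:*

1. *$b(Fx+Dw)\ge\beta$ whenever $x\in\mathcal B$ and $|w|\le1$. In particular, $\mathcal B$ is invariant.*
2. *$\mathcal I_0\subseteq\mathcal B\subseteq\mathcal S$.*
3. *If $(\Omega,Y)$ is optimal, $\mathcal B$ has the largest volume among the ellipsoids given by feasible points of (4).*

*Moreover, the closed loop is safe in the sense of Definition 2.3.*

The wording of [6, Theorem 3.3] compares $\mathcal B$ with all invariant sets of the form (2) that satisfy item 2. Example 1 refutes that reading, and Proposition 4.1 shows how to attain it.

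### 3.2 Design for finite-horizon safety

Fix $\beta\in(0,1)$ and $\delta\le\beta$. Put $\psi=\beta-\delta$ and $G=D\Sigma^{1/2}$. With an additional symmetric variable $Z$, consider

$$
\max_{\Omega\succ0,\,Y,\,Z}\ \log\det\Omega\quad\text{s.t. (3) and}
$$

$$
\begin{bmatrix}(1-\beta)\Omega&(A\Omega+BY)^\top\\ A\Omega+BY&\Omega\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}Z&G^\top\\ G&\Omega\end{bmatrix}\succeq0,\qquad
\operatorname{Tr}Z\le\psi. \tag{5}
$$

The *printed program* [6, (14)] is written for $D=I$, and we read its misprint $B^\top Y^\top$ as $Y^\top B^\top$. It differs from (5) in two places.

- **Noise constraint.** It imposes $\Sigma^{1/2}\Omega^{-1}\Sigma^{1/2}\preceq\psi I$, which bounds only the largest eigenvalue. The proof in [6] requires $\operatorname{Tr}(\Omega^{-1}\Sigma)\le\psi$. For $D=I$, this is exactly what the constraints on $Z$ express.
- **Initial set constraint.** It has $R/(1-\sigma)$ in place of $R$ in (3), which gives only $b\ge0$ on $\mathcal I_\sigma$. The bound in [6] substitutes $\sigma$ for $b(x_0)$ and so requires $b\ge\sigma$ there. For $\sigma<1$, this is exactly what the first constraint in (3) expresses.

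**Theorem 3.2.** *Let Assumption 2.2 hold, let $(\Omega,Y,Z)$ be feasible for (5), and put $\theta=1-\beta+\delta^+$. Then $\mathcal B\subseteq\mathcal S$, and for every $T\in\mathbb N$ and $x_0\in\mathcal I_\sigma$,*

$$
\Pr(x_0,\dots,x_T\in\mathcal B)\ \ge\ \sigma\theta^T-\delta^-\sum_{i=0}^{T-1}\theta^i. \tag{6}
$$

*Consequently, the closed loop is $(1-\alpha)$-safe for each of the values*

$$
\begin{aligned}
\alpha_1(\eta)&=(1-\sigma)\eta^{-T}+\psi\sum_{i=0}^{T-1}\eta^{-i}, &&1<\eta\le1/\theta,\\
\alpha_2(\eta)&=1-\frac{\sigma}{1+\psi\sum_{i=1}^{T}\eta^{i}}, &&\delta\ge0,\ \eta\ge1/\theta.
\end{aligned} \tag{7}
$$

The expressions (7) are the two bounds of [6, Theorem 3.7], with the geometric sums written out. Their ranges include all those assigned to $\eta$ in [6, Example 1].

## 4 Extensions

The proofs of this section are in Appendix B.

### 4.1 Maximal volume among all invariant ellipsoids

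Theorem 3.1 has a converse. For $\beta=0$ it is essentially the invariance criterion of [9]. We include a direct proof so that the volume claim does not depend on a citation.

**Proposition 4.1.** *Fix $\beta\in[0,1)$. If $\Omega\succ0$ and $Y$ satisfy items 1 and 2 of Theorem 3.1, then they are feasible for (4) for some $\lambda\in[0,1-\beta]$.*

*In particular, let $\beta=0$ and suppose that $(\lambda,\Omega,Y)$ maximizes (4) with $\lambda\in[0,1]$ also free. Then $\mathcal B$ has the largest volume among all ellipsoids of the form (2) that lie between $\mathcal I_0$ and $\mathcal S$ and are invariant under some linear feedback for all $|w|\le1$.*

### 4.2 What the printed program certifies

A controller already computed from the printed program still has a guarantee, with different constants.

**Corollary 4.2.** *Let Assumption 2.2 hold, let $\sigma\in(0,1)$, and let $(\Omega,Y)$ be feasible for the printed program. For $x_0\in\mathcal I_\sigma$, the bound (6) holds with $\sigma$ replaced by $b(x_0)$ and with $\delta$ replaced, also in $\theta$, by $\beta-\operatorname{Tr}(\Omega^{-1}D\Sigma D^\top)$.*

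### 4.3 A sharper bound for positive offsets

The recursion behind Theorem 3.2 gives slightly more at no cost.

**Corollary 4.3.** *In Theorem 3.2, if $\delta\ge0$ and $T\ge1$, the right-hand side of (6) can be increased to $\sigma\theta^T+\delta(1-\sigma)\theta^{T-1}$.*

## 5 Numerical examples

The following examples can be checked by hand. In each, $B=0$ and $\mathcal S=[-1,1]^n$ with $n\le2$. The constraints $a_j^\top\Omega a_j\le1$ then read $\Omega_{ii}\le1$. They imply $\det\Omega\le1$, with equality only at $\Omega=I$.

**Example 1 – Volume.** Take any $\beta,\lambda>0$ with $c=1-\beta-\lambda>0$. Let $n=2$, $Ax=(x_2,0)^\top$, $D=0$ and $R=I/c$. The large matrix inequality in (4) says $V(Ax)\le cV(x)$.

The matrix $\Omega=\operatorname{diag}(1,c)$ is feasible. The feasible matrices form a compact set, so an optimum exists. The matrix $\Omega=I$ is infeasible because $|Ae_2|^2=1>c$. Hence the optimal ellipse has smaller area than the unit disc. Yet the unit disc is invariant and lies between $\mathcal I_0$ and $\mathcal S$.

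**Example 2 – Noise constraint.** Let $n=2$, $A=0$, $D=R=I$, $\beta=3/4$, $\delta=0$ and $\sigma\in(0,1)$. Let $w_t$ be uniform on the four points $\pm\sqrt{3/2}\,e_i$, so that $\Sigma=\tfrac34I$.

Then $\Omega=I$ is feasible, hence optimal, for the printed program, and it even satisfies (3). For $T=1$ and the only admissible value $\eta=4$, [6, Theorem 3.7] asserts a safety probability of at least $\sigma/4$. But $x_1=w_0$ is never in $\mathcal S$.

**Example 3 – Initial set constraint.** Let $n=1$, $A=4/5$, $D=1$, and $w_t=\pm3/5$ with equal probabilities. Take $\beta=9/25$, $\delta=0$, $\sigma=7/8$ and $R=1/8$, so that $\mathcal I_\sigma=[-1,1]$.

Then $\Omega=1$ is optimal for the printed program and satisfies the trace condition. For $T=1$ and the only admissible value $\eta=25/16$, the asserted safety probability is at least $14/25$. From $x_0=1$, however, $x_1$ equals $7/5$ or $1/5$, so the true probability is $1/2$.

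Examples 2 and 3 do not rely on bounded support. Mixing the noise law with a small proportion of the centered Gaussian law of the same covariance leaves the programs unchanged and preserves both violations.

## 6 Conclusions

The two co-design theorems of [6], amended as in Section 3, follow from a Schur complement, the Cauchy–Schwarz inequality and one scalar recursion. The recursion uses linearity of the dynamics only to estimate the barrier after one step. It therefore applies equally to other systems and barriers $b\le1$ for which that estimate holds on $\mathcal B$.

## Appendix A: Proofs of Section 3

We first record what (3) implies. Lemma 1.1 gives $V(x)\le x^\top Rx$, and Cauchy–Schwarz gives $(a_j^\top x)^2\le(a_j^\top\Omega a_j)V(x)\le V(x)$. Hence

$$
b\ge\sigma\ \text{ on }\mathcal I_\sigma,\qquad \mathcal B\subseteq\mathcal S. \tag{8}
$$

### A.1 Proof of Theorem 3.1

Apply Lemma 1.1 with $M=[\,A\Omega+BY\ \ D\,]$ and $z=(\Omega^{-1}x,w)$. The matrix inequality in (4) is equivalent to

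$$
V(Fx+Dw)\le(1-\beta-\lambda)V(x)+\lambda|w|^2\quad\text{for all }x,w. \tag{9}
$$

Both coefficients are nonnegative, since the diagonal blocks in (4) are positive semidefinite. For $V(x)\le1$ and $|w|\le1$, the right-hand side is therefore at most $1-\beta$. This is item 1.

Item 2 is (8) with $\sigma=0$. Item 3 holds because the volume of $\mathcal B$ is proportional to $\sqrt{\det\Omega}$. Safety follows from items 1 and 2. ∎

### A.2 Proof of Theorem 3.2

Lemma 1.1, applied to the two matrices in (5) with $z=\Omega^{-1}x$ and $z=e_i$ respectively, gives

$$
V(Fx)\le(1-\beta)V(x),\qquad
\mathbb E\,V(Dw_t)=\sum_{i=1}^dV(Ge_i)\le\operatorname{Tr}Z\le\beta-\delta.
$$

Let $\chi_t$ be the indicator of the event $\{x_0,\dots,x_t\in\mathcal B\}$, and put

$$
p_t=\mathbb E[\chi_t],\qquad \mu_t=\mathbb E[\chi_t\,b(x_t)].
$$

Since $b\le1$, we have $\mu_t\le p_t\le1$. Furthermore,

$$
\begin{aligned}
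\mu_{t+1}
&\overset{(a)}{\ge}\mathbb E[\chi_t\,b(x_{t+1})]
\overset{(b)}{=}\mathbb E\big[\chi_t\big(1-V(Fx_t)\big)\big]-p_t\,\mathbb E\,V(Dw_t)\\
&\overset{(c)}{\ge}(1-\beta)\mu_t+\delta p_t
\overset{(d)}{\ge}\theta\mu_t-\delta^-.
\end{aligned} \tag{10}
$$

Here:

- (a) holds because $\chi_{t+1}\ne\chi_t$ only when $\chi_t=1$ and $b(x_{t+1})<0$.
- (b) holds because $w_t$ is centered and independent of $(\chi_t,x_t)$. All terms are integrable since $\chi_tx_t$ is bounded.
- (c) uses the two estimates above and $V=1-b$.
- (d) uses $\delta p_t=\delta^+p_t-\delta^-p_t\ge\delta^+\mu_t-\delta^-$.

By (8), $\mathcal B\subseteq\mathcal S$ and $\mu_0=b(x_0)\ge\sigma$. Iterating (10) and using $p_T\ge\mu_T$ proves (6).

It remains to compare (6) with (7). Since $\psi=1-\theta+\delta^-$, summing the geometric series shows that both expressions in (7) equal one minus the right-hand side of (6) at $\eta=1/\theta$. Term by term, $\alpha_1$ is nonincreasing and $\alpha_2$ is nondecreasing in $\eta$. Every other value of $\eta$ in (7) thus gives a bound implied by (6). ∎

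## Appendix B: Proofs of Section 4

### B.1 Proof of Proposition 4.1

By homogeneity, $\mathcal I_0\subseteq\mathcal B$ gives $V(x)\le x^\top Rx$ for all $x$. For $a_j\ne0$, the point $-\Omega a_j/\sqrt{a_j^\top\Omega a_j}$ lies in $\mathcal B\subseteq\mathcal S$, so $a_j^\top\Omega a_j\le1$. Thus (3) holds.

To obtain (9), we use the classical two-root argument for Finsler's lemma [5]. Define the quadratic forms

$$
f(x,w)=(1-\beta)V(x)-V(Fx+Dw),\qquad g(x,w)=V(x)-|w|^2.
$$

Item 1 and scaling show that $f\ge0$ wherever $g=0$.

Take $y,z\in\mathbb R^{n+d}$ with $g(y)=1$ and $g(z)=-1$. The polynomial $s\mapsto g(y+sz)$ has real roots $s_1>0>s_2$ with $s_1s_2=-1$. Therefore

$$
0\le s_1f(y+s_2z)-s_2f(y+s_1z)=(s_1-s_2)\big(f(y)+f(z)\big).
$$

Both level sets of $g$ are nonempty, so there is a real $\lambda$ with

$$
\sup_{g(z)=-1}\big(-f(z)\big)\le\lambda\le\inf_{g(y)=1}f(y).
$$

By homogeneity, $f\ge\lambda g$ everywhere, which is (9). Setting $x=0$ and $w=0$ in turn gives $0\le\lambda\le1-\beta$.

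Finally, every linear feedback has the form (2), and for $\beta=0$ item 1 is invariance. Every competing ellipsoid therefore comes from a feasible point of (4) for some $\lambda\in[0,1]$, which proves the volume claim. ∎

### B.2 Proof of Corollary 4.2

The printed initial set constraint gives $V(x_0)\le x_0^\top Rx_0/(1-\sigma)\le1$, so $b(x_0)\in[0,1]$. Apply Theorem 3.2 with $R$ replaced by $\Omega^{-1}$, with $\sigma$ replaced by $b(x_0)$, and with $Z=G^\top\Omega^{-1}G$ and $\delta=\beta-\operatorname{Tr}Z$. ∎

### B.3 Proof of Corollary 4.3

Since $p_0=1$, step (c) of (10) gives $\mu_1\ge(1-\beta)\sigma+\delta=\sigma\theta+\delta(1-\sigma)$. For $\delta\ge0$, (10) then gives $p_T\ge\mu_T\ge\theta^{T-1}\mu_1$. ∎
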